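# When Does Bayesian Learning in a Network End in Uniformity?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic Bayesian agents in a finite, strongly connected network repeatedly choose among finitely many actions and observe their neighbors. Gale and Kariv (2003) showed that they eventually act alike unless they become indifferent, and conjectured that this exception has probability zero under regularity conditions. We study the natural extension of their two-person assumptions: independent atomless signals, and continuous payoffs with strictly increasing differences. Uniformity in finite time is almost sure in every such environment if and only if some agent observes all the others. Every other network admits a four-action environment, with smooth payoffs and bounded signal densities, in which disagreement recurs forever with probability arbitrarily close to one. On the four-person directed circle, two actions suffice. These payoffs are exceptional. If signals have a continuous positive density with respect to a product measure, then on every strongly connected network uniformity in finite time is almost sure for a residual set of continuous payoffs.

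*JEL Classification Numbers:* D82, D83

## 1 Introduction

In the network model of social learning, agents share a payoff function but hold different private signals. At each date, each of them takes the action that currently looks best and then sees what her neighbors did. The basic question is whether this process ends with everyone doing the same thing.

Gale and Kariv (2003, Theorem 4), henceforth GK, show that in a connected network lasting differences in behavior require indifference in the limit. For two agents and two actions they also exclude indifference, assuming independent atomless signals and a continuous increasing payoff. They conjecture that, under some regularity conditions, every connected network reaches uniformity in finite time with probability one.

Later agreement theorems keep the exception. Rosenberg, Solan and Vieille (2009) allow forward-looking agents, and Mueller-Frank (2013) allows general choice rules. Mossel, Sly and Tamuz (2014, 2015) consider a binary state and conditionally independent signals with atomless beliefs. They prove that all agents have the same set of optimal actions in the limit, which still allows everyone to oscillate forever.

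We determine the networks on which the exception can be removed for all *monotone environments*, those with independent atomless signals and continuous payoffs with strictly increasing differences. Call an agent a *hub* if she observes everyone else. For connected networks we prove the following.

**Networks with a hub:** In every monotone environment, with any finite number of actions, the agents almost surely settle on one action in finite time, and nobody is indifferent in the limit.

**Networks without a hub:** There is a monotone environment with four actions in which the agents disagree infinitely often with probability as close to one as we wish. On the four-person directed circle there is such an example with two actions. The assumptions of GK's two-person result are therefore insufficient for their conjecture.

**Generic payoffs:** If the signals have a continuous positive density with respect to a product measure, the conjecture holds on every connected network for a residual set of continuous payoffs. Monotonicity is not needed.

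Section 2 sets out the model. Section 3 describes the four-person example, and Section 4 states the general results. Section 5 discusses related work and open questions. All proofs are in Section 6.

## 2 The model

**The agents.** There are $n\ge2$ agents and a finite set of actions $\mathcal A\subset\mathbf R$. The state $\omega\in\Omega=[0,1]^n$ has distribution $\mathbf P$, and agent $i$ observes $\omega_i$. The common payoff $U(a,\omega)$ is continuous in $\omega$.

The payoff has *strictly increasing differences* if $U(b,\cdot)-U(a,\cdot)$ is strictly increasing in each coordinate whenever $b>a$. The environment $(\mathcal A,\mathbf P,U)$ is *monotone* if, in addition, the signals are independent and atomless. With two agents and two actions this is the setting of GK's Section 3.

**The network.** Agent $i$ observes the agents in a set $N_i$ that excludes $i$. A path from $i$ to $j$ is a sequence of agents, starting at $i$ and ending at $j$, each of whom observes the next. We always assume that the network is *connected*, meaning that there is a path from every agent to every other. Agent $i$ is a *hub* if $|N_i|=n-1$.

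**Equilibrium.** We use GK's equilibrium concept.

**Definition 1** *An equilibrium is a family of random actions $X_{it}$, $t=1,2,\dots$, with the following property. Let $\mathcal F_{it}$ be generated by $\omega_i$ and $\{X_{js}:j\in N_i,\ s<t\}$. Then $X_{it}$ is $\mathcal F_{it}$-measurable and almost surely maximizes $V^a_{it}=E[U(a,\omega)\mid\mathcal F_{it}]$ over $a$.*

Each $V^a_{it}$ is a bounded martingale, with limit $V^a_{i\infty}$. Let $O_i$ be the set of actions that maximize $V^a_{i\infty}$, and let $C_i$ be the set of actions that $i$ takes infinitely often.

*Uniformity* is the event that $C_i=\{a\}$ for some $a$ and all $i$, so that everyone chooses $a$ from some date on. It is *strict* if also $O_i=\{a\}$ for all $i$.

## 3 Learning with four agents and two actions

**Theorem 1** *Let $n=4$ and $N_i=\{i-1\}$ modulo 4. For every $\varepsilon>0$ there is a monotone environment with two actions, $C^\infty$ payoffs and signal densities bounded by $1+\varepsilon$, such that in every equilibrium*
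$$\mathbf P(\text{at no date do all four agents choose the same action})\ge1-\varepsilon .$$

In the example, a signal is an infinite string of digits, examined in rounds of rapidly declining importance. Certain rare digits would settle which action is better. Each agent is guided by the most important such possibility that she cannot yet exclude. Successive possibilities favor opposite actions, so behavior keeps changing as long as no rare digit occurs.

If all nonzero digits were rare, the signals would have atoms. Some digits must therefore be close to fair coin tosses. By monotonicity, heads raises the payoff. For disagreement to continue, this must leave no lasting trace in anyone's expectation.

To arrange this, earlier rounds create two independent bits $z$ and $z'$, and every agent stays ignorant of at least one. If $\varphi(z)$ and $\varphi'(z')$ have mean zero, everyone values their product at zero. Heads adds this product to the payoff. After tails, disagreement continues only when $z=z'=0$, where the product is positive. The payoff is then increasing in the toss, although no limiting expectation moves. A hub would defeat this device because she would see both bits.

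## 4 Asymptotic properties

### 4.1 Imitation and convergence

The first lemma is GK's Theorem 4, in the form given by Rosenberg, Solan and Vieille (2009). The second adapts an idea of Mossel, Sly and Tamuz (2014, 2015) to our payoffs.

**Lemma 2** *In any equilibrium, almost surely, $C_j\subseteq O_i$ for all $i$ and all $j\in N_i\cup\{i\}$.*

**Lemma 3** *In any equilibrium of a monotone environment, almost surely, either strict uniformity holds or every agent changes her action infinitely often.*

### 4.2 Hubs

Our main theorem identifies the networks on which the second alternative can be excluded.

**Theorem 4** *Consider a connected network.*

*(a) If it has a hub, then strict uniformity has probability one in every equilibrium of every monotone environment.*

*(b) If it has no hub, then for every $\varepsilon>0$ there is a monotone environment with four actions, $C^\infty$ payoffs and signal densities bounded by $1+\varepsilon$, such that in every equilibrium*
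$$\mathbf P(\text{the agents' actions differ at infinitely many dates})\ge1-\varepsilon .$$

Part (a) covers complete networks and stars of every size. Part (b) covers GK's three-person circle and every undirected line with at least four agents.

### 4.3 Generic payoffs

Give the space $C(\Omega)^{\mathcal A}$ of payoffs the supremum norm. A set is *residual* if it contains a countable intersection of dense open sets. The payoffs with strictly increasing differences form a $G_\delta$ subset, so residual sets are dense in this subspace too.

**Theorem 5** *Fix a connected network and a finite action set. Suppose that $\mathbf P$ has a continuous, strictly positive density with respect to a product probability measure. For a residual set of payoffs, strict uniformity has probability one in every equilibrium. If the signals are independent, the same holds within the space of payoffs with strictly increasing differences.*

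## 5 Discussion

The closest work after GK is that of Mossel, Sly and Tamuz. In their 2015 paper they conjecture that limiting indifference has probability zero in the binary-state model. Our examples use the greater freedom of GK's payoffs, and we make no claim about that conjecture.

Sugiura (2026) characterizes the networks that ensure consensus for common decision rules obeying the sure-thing principle. That result concerns steady states, which may be reached only after transfinitely many steps. Ours concerns behavior at finite dates.

Our constructions prescribe behavior first and then rationalize it, as Geanakoplos and Polemarchakis (2023) and Di Tillio, Lehrer and Samet (2022) do for two-person dialogues. Here the rationalization must also respect independence, atomlessness and monotonicity. The product that nobody can detect is a version of the parity example of Geanakoplos and Polemarchakis (1982); see also the non-separable securities of Ostrovsky (2012).

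Theorem 5 approximates the model by finite ones without ties, where consensus is known (Ménager, 2006). Arieli and Mueller-Frank (2017) use generic payoffs for a different purpose, to infer beliefs from actions in rich action spaces.

Two questions are left open. First, we have not classified networks when only two or three actions are available. Second, the densities in our examples vanish on a dense open set, and we impose no positive lower bound on the derivatives of payoff differences. We do not know whether positive lower bounds on both would restore uniformity on all connected networks.

## 6 Proofs

### 6.1 Proof of Lemma 2

Let $u_{it}=E[U(X_{it},\omega)]$. If $j\in N_i\cup\{i\}$, agent $i$ can copy $j$ with a lag, so $u_{i,t+1}\ge u_{jt}$. Applying this along a path from $j$ to $i$ gives $u_{j,t+n}\ge u_{i,t+1}$. Hence
$$\sum_tE\Big[\max_aV^a_{i,t+1}-V^{X_{jt}}_{i,t+1}\Big]=\sum_t(u_{i,t+1}-u_{jt})\le\sum_t(u_{j,t+n}-u_{jt})<\infty .$$
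The nonnegative quantity in brackets therefore tends to zero almost surely, which gives $C_j\subseteq O_i$. ∎

### 6.2 Proofs of Lemma 3 and Theorem 4(a)

Each action is a Borel function of the agent's signal and observations. Fix $i$. Her *record* at date $t$ lists her own and her neighbors' earlier actions.

For a record $h$, let $S(h)$ be the set of $\omega_{-i}$ for which her neighbors produce their part of $h$ when she plays her part. The event that the record is $h$ is the product of $S(h)$ and a set of values of $\omega_i$. By independence, almost surely $V^b_{it}-V^a_{it}=\Delta_t^{ab}(\omega_i)$, where
$$\Delta^{ab}_t(x)=E\big[U(b,x,\omega_{-i})-U(a,x,\omega_{-i})\mid S(h)\big]$$
and $h$ is the record at $t$. We discard the null event on which some record has probability zero.

For $a<b$ and $x<x'$, continuity and compactness give a constant $c(x,x')>0$, independent of the record, such that
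$$\Delta_t^{ab}(x')-\Delta_t^{ab}(x)\ge c(x,x').\tag{1}$$

Fix $a\ne b$, a date $T$ and a record at $T$. Consider the event that this record occurs, that $i$ plays $a$ from $T$ on, and that $\Delta_t^{ab}(\omega_i)\to0$. At two points of this event with the same $\omega_{-i}$, agent $i$ takes the same actions at all dates, and hence so does everyone else. The functions $\Delta_t^{ab}$ then coincide, and (1) forces the two points to be equal. Since $\omega_i$ is atomless, Fubini's theorem shows that the event is null.

There are countably many such events, so almost surely $C_i=\{a\}$ implies $O_i=\{a\}$. By Lemma 2 it also implies $C_j=\{a\}$ for $j\in N_i$. Connectedness now proves Lemma 3.

Let $D$ be the event that every agent changes her action infinitely often. On $D$, let $a<b$ be the extreme elements of $C_i$. Lemma 2 gives $\Delta_t^{ab}(\omega_i)\to0$, so by (1)
$$\omega_i=\inf\{q\in\mathbf Q\cap[0,1]:\liminf_t\Delta^{ab}_t(q)>0\},\qquad\inf\varnothing=1 .$$
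Thus, up to a null set, the actions of all agents determine whether $D$ occurs and, on $D$, determine $\omega$.

A hub knows all actions, so on $D$ her limiting expected payoffs equal $U(a,\omega)$. She is indifferent on $D$, so $U(a,\omega)=U(b,\omega)$ for some $a<b$. Given the other coordinates, this equation has at most one solution in $\omega_1$. Hence $\mathbf P(D)=0$. ∎

### 6.3 Proof of Theorem 5

If $d\mathbf P=p\,d\mu$ with $\mu$ a product measure, then $(\mathbf P,U)$ and $(\mu,pU)$ have the same equilibria and the same sets $O_i$. The map $U\mapsto pU$ is a homeomorphism, so we may assume independence. It suffices to find, for each $\varepsilon>0$, a dense open set of payoffs for which strict uniformity has probability at least $1-\varepsilon$ in every equilibrium.

Given $U$, cut each signal space into finitely many short intervals, at points that are not atoms, and choose a representative in each. Let $U_0(a,\omega)$ be $U(a,\cdot)$ evaluated at the representatives of $\omega$, plus a small constant $c_a$. By avoiding finitely many hyperplanes, choose the constants so that
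$$\int_B[U_0(a,\omega)-U_0(b,\omega)]\,d\mathbf P\neq0$$
for all $a\ne b$ and every non-null union $B$ of grid cells.

Consider the finite model in which agents observe only their intervals and the payoff is $U_0$. It has no ties at any date or in the limit. Its equilibrium is therefore almost surely unique, and it has strict uniformity by Lemma 2. There are finitely many possible information sets. So there is $\gamma>0$ such that, at each of them, the best action beats the others by at least $\gamma$ when payoffs are integrated over the consistent values of $\omega_{-i}$.

Let $Z$ be the event that some signal lies in a small neighborhood of a cut point. Let $\psi_i$ be continuous and nondecreasing, and equal to the representative outside these neighborhoods. Then
$$U_1(a,\omega)=U(a,\psi_1(\omega_1),\dots,\psi_n(\omega_n))+c_a$$
is close to $U$ and equals $U_0$ off $Z$. Let $M$ bound $|U_0|$ and $|U_1|+1$. Choose the neighborhoods and $\eta\in(0,1)$ so that $\mathbf P(Z)\le\varepsilon$ and $2\eta+4M\mathbf P(Z)<\gamma/2$.

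Suppose $\|U'-U_1\|<\eta$. We claim that every equilibrium for $U'$ agrees with the finite model almost surely off $Z$. Assume this holds before date $t$, and consider an agent whose signal is outside the neighborhoods. The set of $\omega_{-i}$ producing a given history agrees with that of the finite model, except on $Z$ and a null set. Integrated payoff differences therefore change by at most $2\eta+4M\mathbf P(Z)$. The same action remains best by at least $\gamma/2$. This proves the claim, and the margin gives strict uniformity off $Z$.

The union of these open balls is dense. If $U$ has strictly increasing differences, so does $U_1+\eta'a\sum_i\omega_i$, which lies in the ball for small $\eta'>0$. This proves the last assertion. ∎

### 6.4 A method for building environments

Fix $\varepsilon\in(0,1)$. Agent $i$'s signal will encode a sequence of *digits* $\xi_i^1,\xi_i^2,\dots$, ordered lexicographically. Each digit ranges over a subset of $\{-2,\dots,2\}$ containing 0.

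The profile $\xi^r=(\xi_i^r)_i$ belongs to *round* $r$. Each round has a *center* $j=j_r$, whose digit we denote by $z_r$. Let $e_i$ be the $i$th unit vector. Rounds are of two kinds.

- A *hiding round* has a *partner* $k$ who observes $j$. It *passes* if $\xi^r\in\{0,e_j-e_k\}$.
- A *splitting round* has a finite set $H_r$ of earlier hiding rounds, and these sets are disjoint. It *passes* if $\xi^r=e_j$, or if $\xi^r=0$ and $z_h=0$ for all $h\in H_r$.

Let $\rho\le\infty$ be the first round that fails to pass. We require:

**(R1)** Every agent is the center of infinitely many splitting rounds.

**(R2)** For every splitting round $r$ and agent $i$, some $h\in H_r$ has its center outside $N_i\cup\{i\}$.

All digits are independent. In a splitting round, $z_r=1$ has probability $1/2$. Every other nonzero value of a round-$r$ digit is *rare* and has probability $\varepsilon2^{-r}/(8n)$. By (R1), each agent's sequence is atomless. The event $E_0$ that no rare value occurs has probability at least $1-\varepsilon$, and $\rho=\infty$ on $E_0$.

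Let $\pi_r$ be the least probability of a realization of $(\xi^1,\dots,\xi^r)$, and put $\theta_r=\pi_r/10$. For a hiding round $h$, let
$$\varphi_h(0)=1,\qquad\varphi_h(1)=-\mathbf P(\xi^h=0)/\mathbf P(\xi^h=e_j-e_k).$$
For a splitting round $r$, let $A_r=z_r\prod_{h\in H_r}\varphi_h(z_h)$ on $\{\rho>r\}$. In all other cases let $A_r=0$.

We specify payoffs by the vector $F$ of differences between consecutive actions, higher minus lower. A scalar added to a vector is added to each coordinate. The input to the construction is, for each $r$, a vector $f_r$ with entries in $[-1,1]$. It depends on $(\xi^1,\dots,\xi^r)$, vanishes unless $\rho=r$, and satisfies:

**(R3)** Given passing digits in earlier rounds, $f_r$ is nondecreasing in $\xi^r$. None of its entries vanishes at a failing profile that is coordinatewise comparable with a passing one.

**Lemma 6** *There are positive numbers $w_r,\delta_r$ and a monotone environment, with $C^\infty$ payoffs and densities at most $1+\varepsilon$, in which each signal encodes its owner's digits one-to-one and*
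$$F=F^\circ+\sum_r\delta_rA_r,\qquad |F^\circ-w_rf_r|\le\theta_r^{11}w_r\ \text{ on }\{\rho\ge r\}.\tag{2}$$
*The series converges uniformly, and the bound holds in each coordinate for every $r$.*

*Proof.* Let $y_i$ be $\sum_r10^{-r}\xi_i^r$, rescaled to have minimum 0 and maximum 1. Let $G_i$ be its distribution function, which is continuous. Put
$$\omega_i=\frac{G_i(y_i)+\varepsilon y_i}{1+\varepsilon}.$$
This is a continuous, strictly increasing encoding onto a compact set containing 0 and 1. Since $G_i(y_i)$ is uniform and moves in the same direction as $y_i$, the density of $\omega_i$ exists and is at most $1+\varepsilon$.

Extend functions of the digits to $\Omega$ as follows. Fix a $C^\infty$ function $\psi$ that is 0 on $(-\infty,0]$, 1 on $[1,\infty)$ and strictly increasing in between. Independently replace each coordinate $x$ lying in a gap $(\alpha,\beta)$ of the support by $\beta$ with probability $\psi((x-\alpha)/(\beta-\alpha))$, and by $\alpha$ otherwise. Then take the expectation. This linear operation preserves strict monotonicity.

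A function of the first $r$ rounds extends to a $C^\infty$ function, since it varies across only finitely many gaps in each coordinate. Such functions form a finite-dimensional space. The $C^r$ norm of the extension is therefore at most a constant $K_r$ times the supremum of the function.

Define $F=\sum_rF_r$, where
$$F_r=w_rf_r+\delta_r\Big(\mathbf 1_{\{\rho\le r\}}\sum_i\xi_i^r+A_r\Big).$$
Let $m_r$ be the least nonzero absolute value taken by an entry of $f_r$. Choose $w_1,\delta_1,w_2,\delta_2,\dots$ successively, so small that
$$w_r\le\frac{2^{-r}}{K_r},\qquad\delta_r(2n+\max|A_r|)\le\frac{w_r\min(m_r,\theta_r^{11})}4,\qquad\sum_{s>r}2w_s\le\frac{\delta_r}3 .$$
Then $|F_r|\le2w_r$, the extension of $F$ is $C^\infty$, and (2) holds.

It remains to check monotonicity. Raise one agent's sequence, and let $r$ be the first round that changes. Terms before $F_r$ are unchanged, and terms after it change by at most $2\delta_r/3$ in total. In each of the following cases, every entry of $F_r$ rises by at least $\delta_r$.

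- If $\rho\le r$ at both points, then $f_r$ does not fall, $A_r=0$, and $\sum_i\xi_i^r$ rises.
- If $\rho=r$ at one point and $\rho>r$ at the other, then by (R3) the first term rises by at least $w_rm_r$. The second changes by at most half as much.
- If $\rho>r$ at both points, the round is splitting, since the passing profiles of a hiding round differ in two coordinates. The profile moves from $0$ to $e_j$, with $z_h=0$ for all $h\in H_r$. So $A_r$ rises from 0 to 1. ∎

A *protocol* is a profile of strategies that uses finitely many rounds of digits by each date. An *information set* $I$ of agent $i$ consists of the digit configurations that agree with her own sequence and produce her observations under the protocol. An *$r$-cylinder* fixes her sequence and everyone's digits in rounds $1,\dots,r$. If it is contained in $I$, its conditional probability is at least $\pi_r$.

Call a protocol *concealing* if the following holds for every splitting round $r$ and every $h\in H_r$. On $\{\rho>r,\ z_r=1\}$, interchanging the two passing profiles of round $h$ changes nobody's actions except those of $j_h$.

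**Lemma 7** *Let $I$ be an information set of a concealing protocol.*

*(a) $E[F\mid I]=E[F^\circ\mid I]$.*

*(b) Suppose $I\subseteq\{\rho\ge r\}$. Let $g$ be plus or minus a sum of at most three entries of $f_r$. Suppose that, for some $y\ge\theta_r^{10}$, we have $g\ge y$ on an $r$-cylinder in $I$ and $g\ge-2\theta_ry$ throughout $I$. Then the same combination of entries of $F$ has positive expectation given $I$.*

*Proof.* For a splitting round $r$, choose $h$ by (R2). Agent $i$ is neither the center nor the partner of round $h$. The interchange therefore preserves her digits, her observations and the event $\{\rho>r,\ z_r=1\}$. By the definition of $\varphi_h$, the contributions of the two profiles to $E[A_r\mid I]$ cancel. This proves (a).

By (a) and (2), the expectation in (b) is at least $w_r(\pi_ry-2\theta_ry-3\theta_r^{11})>0$. ∎

### 6.5 Proof of Theorem 1

**The environment.** The actions are $-1$ and $+1$. Round $r$ has center $j\equiv r\pmod4$. Write $k=j+1$, $u=j+2$ and $v=j+3$.

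Round $r$ is splitting if 5 divides $r$, with $H_r=\{r-3,r-1\}$. Otherwise it is hiding, with partner $k$. Then (R1) holds. The rounds in $H_r$ have centers $k$ and $v$. The first satisfies (R2) for agents $v$ and $j$, and the second for $k$ and $u$.

Dropping the superscript $r$, let $\xi_j,\xi_v\in\{-1,0,1\}$ and $\xi_u,\xi_k\in\{-2,\dots,2\}$, except that $\xi_k\neq-1$ in splitting rounds. Round $r$ starts at date $25(r-1)+1$ and consists of ten *tests*, held at the following offsets from that date.

| Test | Offset | Tester | Sign | Fails if |
|---|---|---|---|---|
| 1 | 0 | $j$ | − | $\xi_j=-1$; or (splitting) $\xi_j\le0$ and $z_{r-1}=1$ |
| 2 | 3 | $v$ | + | $\xi_v=1$ |
| 3 | 6 | $u$ | − | $\xi_u=-2$ |
| 4 | 8 if $\xi_j\ne1$; 9 if $\xi_j=1$ | $j$; $k$ | + | $\xi_j=1$ and $\xi_k=2$ |
| 5 | 10 | $u$ | − | $\xi_u\le-1$ |
| 6 | 13 | $k$ | + | $\xi_k\ge1$; or (hiding) $\xi_j+\xi_k\ge1$ |
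| 7 | 15 | $v$ | − | $\xi_v=-1$ |
| 8 | 18 | $u$ | + | $\xi_u=2$ |
| 9 | 21 | $k$ | − | $\xi_k=-2$; or (hiding) $\xi_j+\xi_k\le-1$; or (splitting) $\xi_j\le0$ and $z_{r-3}=1$ |
| 10 | 22 | $u$ | + | $\xi_u\ge1$ |

Given that earlier rounds pass, the round passes exactly when all ten tests do. On $\{\rho=r\}$, let $f_r=(-1)^m\theta_r^m$, where $m$ is the first failed test of the round.

The failure sets of positive tests are closed upward, and those of negative tests are closed downward. For two ordered profiles, consider the first test that either one fails. If it is positive, the higher profile fails it. If it is negative, the lower profile does. This gives (R3), and we apply Lemma 6.

Now number the tests consecutively across rounds, with dates $t_m$ and signs $\sigma_m=(-1)^m$. The table gives
$$1\le t_{m+1}-t_m\le3,\qquad t_{m+2}-t_m\ge4.\tag{3}$$

**The protocol.** The *mover* at date $t$ is agent $t$ modulo 4, so each tester moves at the date of her test. The mover adopts $\sigma_m$, where $m$ is the first test that either fails or is dated after $t$. The others repeat their previous actions. Before her first move an agent plays $-1$.

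We check that movers have the information this requires. A mover copies her predecessor, except at a date $t_m$ such that tests $1,\dots,m$ all pass.

For $m\ge2$, all tests before $m$ pass exactly when the tester's previous action is $-\sigma_m$ and she observes $\sigma_m$. This is immediate for $m=2$. For larger $m$, if the earlier tests pass, these are the actions adopted at $t_m-4$ and $t_m-1$, by (3). If one fails, all actions adopted from $t_{m-2}$ on are equal.

Agent $j$ knows whether she holds test 4. At offset 9, the same criterion tells $k$ whether the earlier tests passed and $\xi_j=1$. So $k$ knows when she is the tester, and she knows $\xi_j$ whenever she needs it. Finally, $j$ knows $z_{r-1}$ as the partner of that round, and $k$ knows $z_{r-3}$ as the center of that round. Every tester can therefore evaluate her test.

The protocol is concealing. The interchange only shifts test 4 of round $h$ between offsets 8 and 9, which changes only the action adopted by that round's center.

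**Optimality.** Before her first move, an agent considers it possible that the first test fails. By Lemma 7(b), $-1$ is strictly best. Her information changes only at dates when she moves, so it remains to consider a mover at date $t$ with information set $I$ and prescribed action $\sigma$.

Take a point of $I$. If a test dated at or before $t$ fails there, its first failed test has sign $\sigma$.

Otherwise, the next test has sign $\sigma$, and by (3) its tester is not the mover. We can make this the first failed test without leaving $I$. For tests $1,2,3,5,6,7,8,9,10$ of a round, set the tester's digit to $-1,1,-2,-1,1,-1,2,-2,1$, respectively. For test 4, set $\xi_j=1$ and $\xi_k=2$. In that case the mover is not $k$, and if she is $j$ then $\xi_j=1$ already.

Thus the earliest test that fails anywhere on $I$ has sign $\sigma$. Suppose it is test $m$ of round $r$. Then $I\subseteq\{\rho\ge r\}$. After a failure in round $r$, later digits do not affect play, so $\sigma f_r=\theta_r^m$ on a whole $r$-cylinder in $I$. Throughout $I$ we have $\sigma f_r\ge-\theta_r^{m+1}$. By Lemma 7(b), $\sigma$ is strictly best. By induction on $t$, every equilibrium follows the protocol almost surely.

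On $E_0$ every test passes. For $t\ge4$, the current actions are those adopted at dates $t-3,\dots,t$, and by (3) they include both signs. For $t\le3$, agent 1 plays $+1$ and agent 4 plays $-1$. ∎

### 6.6 Proof of Theorem 4(b)

The actions are $0,1,2,3$. We call 0 and 3 *alarms*. Let $d(l,i)$ be the length of a shortest path from $i$ to $l$, which is the time news needs to travel from $l$ to $i$.

**Rounds and dates.** Arrange the rounds in blocks of $n+1$. The first $n$ rounds of a block are hiding. The center of the $i$th lies outside $N_i\cup\{i\}$, which is possible because there is no hub. Its partner is any agent who observes the center. The last round is splitting, with $H_r$ consisting of the other $n$. The centers of splitting rounds cycle through the agents. Thus (R1) and (R2) hold.

Starting from $t_1(j_1)=1$, define agent $i$'s *turn* $t_r(i)$ and *closing date* $T_r(i)$ by
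$$t_r(i)=t_r(j_r)+d(j_r,i),\qquad T_r(i)=\max_l\{t_r(l)+d(l,i)\},\qquad t_{r+1}(j_{r+1})=T_r(j_{r+1}).$$
The starting dates $t_r(j_r)$ strictly increase. By the triangle inequality,
$$t_r(i)\le t_r(l)+d(l,i)\le T_r(i)\le t_{r+1}(i).\tag{4}$$

**The environment.** Every digit can be $-2$, $0$ or $2$. The center's digit can also be 1, and the partner's can also be $-1$.

In each round, agent $l$ has a *status* $\kappa_l$. If $|\xi_l|=2$, it is the sign of $\xi_l$. Otherwise it is 0, with two exceptions:

- In a hiding round, the partner has $\kappa_k=\operatorname{sign}(\xi_j+\xi_k)$.
- In a splitting round, $\kappa_l=-1$ if $\xi_j\le0$ and $\xi_l^h=-1$ for some $h\in H_r$.

Statuses are nondecreasing in $\xi^r$. Given that earlier rounds pass, the round passes exactly when all statuses are zero.

Say that $u$ *precedes* $l$ if $u\ne l$ and $t_r(u)+d(u,l)=t_r(l)$. This is a strict partial order in which $j$ precedes everyone else. A *source* is an agent with nonzero status who is preceded by no such agent.

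A positive source exists exactly when some $l$ has $\kappa_l=1$ and all agents preceding $l$ have nonnegative status. This property is preserved when $\xi^r$ rises. Symmetrically, the existence of a negative source is preserved when $\xi^r$ falls.

Call a failing profile *high* if all its sources are positive, *low* if all are negative, and *mixed* otherwise. Define an upward closed set $Q$ of high profiles as follows. In a splitting round, $Q$ consists of the high profiles with $\xi_j\ge1$. In a hiding round, it consists of the profiles with $\xi_j\ge1$ and $\xi_l=2$ for all $l\ne j$. With $\theta=\theta_r$, define $f_r$ on $\{\rho=r\}$ by the following table.

| Failing profile | $f_r$ |
|---|---|
| low, $\xi_j=-2$ | $(-\theta,\,-1,\,-1)$ |
| low, $\xi_j>-2$ | $(-\theta,\,-\theta^2,\,-1)$ |
| mixed | $(-\theta,\,0,\,2\theta)$ |
| high, outside $Q$ | $(1,\,\theta^3,\,2\theta)$ |
| in $Q$ | $(1,\,\theta,\,2\theta)$ |

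The vectors are nondecreasing down the table, and raising $\xi^r$ never leads to an earlier row. A failing profile above a passing one is high, and one below it is low. So (R3) holds, and we apply Lemma 6.

**The protocol.** An agent $i$ who has not yet played an alarm acts at date $t$ as follows.

1. If a neighbor has played an alarm, she plays 3 if some neighbor has played 3, and 0 otherwise.
2. Failing that, if $t=t_r(i)$ for a round in which her status is nonzero, she takes the first such round. She plays 3 if that status is positive and 0 if it is negative.
3. Failing that, she plays 1, unless some round $r$ has $z_r=1$ and satisfies one of the following conditions, in which case she plays 2:
   - $r$ is splitting and $t_r(i)\le t<T_r(i)$;
   - $r$ is hiding, $i=j_r$, and $t_r(i)\le t<t_r(l)+d(l,i)$ for all $l\ne i$.

For definiteness, the protocol repeats an alarm forever. We will use it only up to each agent's first alarm, whose date we denote by $\tau_i$.

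These rules are feasible. Apart from the center, the agents who need $z_r$ are the partner in a hiding round and everyone in a splitting round, each from her turn on. Suppose such an agent $i$ has seen no alarm by her turn. Then $|z_r|\ne2$, since otherwise an alarm would have reached her. She observes an agent $u$ with $t_r(u)=t_r(i)-1$, where $u=j$ in a hiding round. Since $T_r(u)>t_r(u)$, agent $u$ played 2 at her own turn exactly when $z_r=1$. By (4), the periods in rule 3 for different rounds do not overlap, so this reveals $z_r$.

We use three properties of the protocol.

*Concealment.* The interchange in the definition of a concealing protocol changes no status in any round, and no $z_s$ with $s\ne h$. It therefore affects only the choice of $j_h$ between actions 1 and 2.

*Locality.* Agent $l$ does not use $\xi^r_l$ before her turn. Say that $l$ is *heard* in round $r$, by $i$ at date $t$, if $t_r(l)+d(l,i)\le t$. Changing unheard digits does not change what $i$ has observed.

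*Alarms.* If $\rho=\infty$ there are no alarms. Suppose $\rho=r$. Every agent with nonzero status plays an alarm by her turn, and alarms travel one link per date. By (4), $\tau_i\le T_r(i)$ for all $i$, and later rounds never affect play. An agent with nonzero status sees an alarm by her turn exactly when another such agent precedes her. So rule 2 is used precisely by the sources, and
$$\tau_i=\min\{t_r(l)+d(l,i):l\text{ is a source}\}.\tag{5}$$
By induction along shortest paths, $i$'s alarm is 3 exactly when a positive source attains this minimum.

We now show that the prescribed action is strictly best at every information set $I$ of agent $i$ at a date $t\le\tau_i$.

**Optimality before the alarm.** Let $t<\tau_i$, and let $r$ be the first round with $T_r(i)>t$. Then $I\subseteq\{\rho\ge r\}$, and all agents heard in round $r$ have status zero throughout $I$.

If $t<t_r(i)$, then $j\ne i$ and $j$ is unheard. If $t\ge t_r(i)$, then $i$ and $j$ are heard and some other agent is not. In either case, setting all unheard round-$r$ digits other than $i$'s to 2 gives a high profile. Setting them all to $-2$ gives a low profile. Digits of later rounds are unheard, so by locality $I$ contains a high $r$-cylinder and a low $r$-cylinder.

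By Lemma 7(b), the first entry of $F$ has positive expectation and the third has negative expectation. So action 1 beats 0, and action 2 beats 3. To compare 1 and 2, apply Lemma 7(b) to the second entry.

- Suppose $t<t_r(i)$. The low cylinder has $\xi_j=-2$, so the entry is $-1$ there. It is at most $\theta$ everywhere. Action 1 is best, as prescribed.
- Suppose $t\ge t_r(i)$ and action 2 is prescribed. The high cylinder lies in $Q$, where the entry is $\theta$. Since $j$ is heard, the entry is at least $-\theta^2$ on $I$. Action 2 is best.
- Suppose $t\ge t_r(i)$ and action 1 is prescribed. Then $I$ misses $Q$. Indeed, a point of $I\cap Q$ would have $z_r=1$ and, in a hiding round, every $l\ne j$ unheard, so rule 3 would prescribe 2. The entry is therefore at most $\theta^3$ on $I$, and it is $-\theta^2$ on the low cylinder. Action 1 is best.

**Optimality of the alarm.** Let $t=\tau_i$. If 3 is prescribed, then at every point of $I$ the first failing profile is high or mixed. By the table and (2), action 3 is strictly best under $F^\circ$ at each such point. Lemma 7(a) completes this case.

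If 0 is prescribed, the first failing profile is low or mixed throughout $I$. The same argument shows that 0 beats 1 and 2. To compare 0 with 3, let $r$ be the least value of $\rho$ on $I$, and take a point that attains it. By (4) and (5), $i$ and $j$ are heard in round $r$.

Set all unheard round-$r$ digits to $-2$. The new point is in $I$ and still has $\rho=r$. A positive source would be heard, so it would attain the minimum in (5) and make the alarm 3. The profile is therefore low. Its whole $r$-cylinder lies in $I$, because later digits do not affect play.

The sum of the entries of $f_r$ is at most $-1$ on this cylinder and at most $\theta$ on $I$. By Lemma 7(b), action 0 beats 3.

**Conclusion.** We claim that in every equilibrium, almost surely, each agent $i$ follows the protocol through date $\tau_i$. Suppose this holds before date $t$. Agent $i$ knows from her own actions whether $\tau_i\ge t$. On that event each neighbor $l$ has $\tau_l\ge t-1$, so everything $i$ has observed follows the protocol. Her information set is one of those just examined, and she takes the prescribed action.

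On $E_0$ there are no alarms, and $z_h=0$ in every hiding round. Almost surely, infinitely many splitting rounds have $z_r=1$. At the start of each of them the center plays 2. No other agent's turn in that round has come. By (4), everyone's closing date for the previous splitting round has passed, because $n$ rounds intervene and $d\le n-1$. So all other agents play 1. Actions thus differ infinitely often almost surely on $E_0$, which has probability at least $1-\varepsilon$. ∎
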